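# Flow Maps for Finite-State Languages: One-step Generation in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow map language models generate text in one step by learning the solution operator of a Gaussian flow over one-hot tokens. This operator always exists, but that does not make it cheap to evaluate. We prove that it is cheap for every hidden Markov source with a fixed number of states. For length $L$ and vocabulary $V$, a ReLU network of depth $\mathrm{polylog}(L|V|/\epsilon)$ and size $L|V|\,\mathrm{polylog}(L|V|/\epsilon)$ returns *exactly* the text produced by the flow map, on all but an $\epsilon$ fraction of seeds. The exponent depends on the number of states. No mixing, positivity or stationarity is assumed. The proof rests on a theorem about arbitrary distributions over text. If the normalized posterior covariance has *operator* norm at most $\kappa$, outside an event of quasi-polynomially small probability, then $\kappa\,\mathrm{polylog}(L|V|/\epsilon)$ denoiser calls suffice to sample within total variation $\epsilon$. The denoiser needs only inverse-polynomial excess cross-entropy. In contrast, masked diffusion with exact marginals and any unmasking schedule chosen independently of the source needs $\Omega(\sqrt L)$ steps on some two-state source.

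## 1 Introduction

Lee et al. [1] build language models by transporting Gaussian noise to one-hot text along an ordinary differential equation. The velocity is determined by the token-level posteriors, so the model avoids the factorized transitions of discrete diffusion. They distill the solution operator, or *flow map* [2], into a single network, and argue that this object is tractable to learn and evaluate.

Tractability does not follow from the construction. For general distributions, sampling with a polynomially accurate Gaussian denoiser takes $\widetilde\Omega(\sqrt L)$ calls [4, 5]. A natural test case is the class of hidden Markov models, on which standard masked diffusion needs $\Omega(L)$ steps to produce an entirely correct sequence [3].

Two obstacles arise even there. First, the denoiser of a two-state source can have Lipschitz constant of order $L$, as for the uniform distribution on two constant strings. Second, a small Lipschitz constant does not remove the dimension from the usual discretization bounds. Under a high-probability operator-norm bound $\kappa$ in dimension $d$, the sampler of Chen et al. [6] uses $\widetilde O(\min\{d_\star^{2/3}\kappa^{1/3},\sqrt{d\kappa}\})$ calls, where $d_\star$ is an intrinsic dimension.

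We overcome both obstacles. Our **main contributions** are:

- **Sampling with only logarithmic dependence on dimension.** For any distribution on $V^L$, $\widetilde O(\kappa)$ calls suffice when the operator-norm bound fails with quasi-polynomially small probability and the excess cross-entropy is inverse-polynomial. At higher precision, the same algorithm reproduces the flow map seed by seed (Theorem 3.1).
- **Shallow flow maps for all finite-state sources.** For a fixed number of states, the one-step flow map is computed on most seeds by polylogarithmically many exact denoiser calls. It is also computed by a network of polylogarithmic depth and nearly linear size (Theorem 3.4).
- **An exponential separation.** Our algorithm does not depend on the source beyond its number of states. Masked diffusion with exact marginals and a source-independent schedule needs polynomially many steps already for two states (Proposition 3.5).

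Related work and the origins of our tools are discussed in Appendix A.

## 2 Background

Let $|V|\ge2$ and $d=L|V|$. We identify a text with its one-hot encoding $x\in\mathbb R^d$, so $|x|^2=L$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The symbols $C,c$ denote absolute constants that may change between occurrences.

**Flow language models.** Let $x\sim p$ and $z\sim\mathsf N(0,I)$ be independent. The interpolant is $I_t=(1-t)z+tx$, and the denoiser is $D_t(I_t)=\mathbb E[x\mid I_t]$. The flow
$$\dot x_t=\frac{D_t(x_t)-x_t}{1-t}$$
starts from a seed $x_0\sim\mathsf N(0,I)$. Its endpoint $X_{0,1}(x_0)=\lim_{t\to1}x_t$ exists almost surely and has law $p$ (see Appendix B.2).

A learned denoiser $\hat D$ is any measurable function with values in the token simplices. Let $\Delta(\hat D)$ be its excess cross-entropy, summed over tokens and integrated over $t\in[0,1]$. Pinsker's inequality gives, as in [1],
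$$\int_0^1\mathbb E|\hat D_t(I_t)-D_t(I_t)|^2\,dt\le2\Delta(\hat D).\tag{1}$$

**Logarithmic time.** Put $a=t/(1-t)$, $s=\log a$ and $Y_s=I_t/(1-t)=ax+z$. With $\phi$ the standard Gaussian density, $Y_s$ has density $\rho_s=\phi\,e^{\Psi_s}$, where
$$\Psi_s(y)=\log\mathbb E\exp\big(a\langle y,x\rangle-a^2|x|^2/2\big).$$
The tensor $\nabla^n\Psi_s$ is $a^n$ times the $n$-th posterior cumulant of $x$. The rescaled trajectory $y_s=x_t/(1-t)$ satisfies
$$\dot y_s=b_s(y_s),\qquad b_s(y)=\nabla\Psi_s(y)=aD_t((1-t)y),\qquad y_s\sim\rho_s,\qquad y_{-\infty}=x_0 .$$
We define $\hat b_s$ from $\hat D_t$ in the same way.

**Finite-state sources.** An *$S$-state source* is a distribution
$$p(x)\propto\pi P_1(x^1)\cdots P_L(x^L)\mathbf 1,\tag{2}$$
where $\pi$ is a nonnegative row vector and each $P_i(v)$ is a nonnegative $S\times S$ matrix. This covers hidden Markov models with position-dependent parameters, and the uniform distribution on the length-$L$ words of a deterministic automaton. Conditioning on the tokens at any set of positions does not increase $S$, so prompting and infilling are included.

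## 3 Theoretical Framework

### 3.1 The operator norm controls the number of steps

We measure the stiffness of the flow only at typical points. For $\ell\ge1$, define
$$\kappa_p(\ell)=\min\Big\{\kappa\ge1:\ \mathbb P\big(a^2\|\mathrm{Cov}(x\mid Y_s)\|>\kappa\big)\le e^{-\ell}\ \text{ for all }0<a\le\ell\Big\}.$$
Always $\kappa_p(\ell)\le\ell^2L$.

> **Theorem 3.1.** There are absolute constants $C_0,C$ with the following property. Let $p$ be any distribution on $V^L$, let $0<\epsilon\le1/2$, and put $\ell_0=C_0\log(d/\epsilon)$. Suppose that
> $$\ell\ge\ell_0,\qquad\kappa\ge\kappa_p(\ell^3),\qquad\Delta(\hat D)\le e^{-17\ell}.$$
> Given a seed $x_0\sim\mathsf N(0,I)$, the randomized Algorithm 1 makes at most $\kappa\ell^C$ calls to $\hat D$, and:
>
> (i) its output has law within total variation $\epsilon$ of $p$;
>
> (ii) if also $\ell\ge\ell_0\,\kappa_p(\ell_0)$, its output equals $X_{0,1}(x_0)$ with probability at least $1-\epsilon$.

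The proof is in Appendix B.2. For $\ell=\ell_0$, the required excess risk is a fixed power of $\epsilon/d$. The model $\hat D$ need not be continuous.

The main step is to show that a bound on one spatial derivative controls many time derivatives, with the dimension entering only once.

> **Proposition 3.2.** There is an absolute constant $C_1\ge2$ such that the following holds when $C_0$ is large enough. For $\ell\ge C_0\log(2d)$, $\kappa\ge\kappa_p(\ell^3)$, $e^s\le\ell$ and $k\le2\ell$,
> $$\Big(\mathbb E\Big|\frac{d^k}{ds^k}\,b_s(y_s)\Big|^2\Big)^{1/2}\le\sqrt d\,(\ell^{C_1}\kappa)^{k+1}.$$

The proof is in Appendix B.1. We expand the second moment into contractions of cumulant tensors along graphs. Every graph that occurs is 2-connected, and such a graph contributes a single factor of $d$.

### 3.2 Finite-state sources

To apply Theorem 3.1 we need to bound the stiffness. We allow the source to emit several tokens per transition and to be reweighted.

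> **Proposition 3.3.** Let $\mu$ have the form (2), except that each factor may emit a block of at most $w$ consecutive tokens, with the block boundaries fixed. Let $p\le e^K\mu$ be a probability distribution. Then, for $\ell\ge\log(3L)$,
> $$\kappa_p(\ell)\le w\,\big(2^S(\ell+K)\big)^{CS}.$$

The proof, in Appendix B.3, is an induction on the rank of the transfer matrices. We cut the text into blocks that are short enough to be compared with a product measure, yet long enough that observing one of them lowers the rank.

> **Theorem 3.4.** Let $p$ be an $S$-state source on $V^L$, let $0<\epsilon\le1/2$, and put $\Lambda=2^S\log(L|V|/\epsilon)$.
>
> (i) Given any denoiser with $\Delta(\hat D)\le(\epsilon/d)^C$, Algorithm 1 samples within total variation $\epsilon$ of $p$ using $\Lambda^{CS}$ calls.
>
> (ii) Given the exact denoiser, it outputs $X_{0,1}(x_0)$ with probability at least $1-\epsilon$ using $\Lambda^{CS^2}$ calls.
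>
> (iii) There is a ReLU network $F:\mathbb R^d\to\mathbb R^d$, of depth at most $\Lambda^{CS^2}$ and with at most $L|V|\Lambda^{CS^2}$ nonzero real weights, such that
> $$\mathbb P\big(F(x_0)=X_{0,1}(x_0)\big)\ge1-\epsilon .$$

The proof is in Appendix B.4. Proposition 3.3 also takes the sampling guarantee beyond finite-state sources:

- Sentences of $w$ tokens with arbitrary internal structure, linked by a fixed number of states, need $\widetilde O(w)$ calls.
- Exponential reweighting by any reward of polylogarithmic range keeps the number of calls polylogarithmic.
- Uniform balanced parentheses need polylogarithmically many calls, since we may take $S=1$ and $K=O(\log L)$.

In each case the calls are to a denoiser for the target distribution.

### 3.3 Comparison with masked diffusion

An *oblivious schedule* is a possibly random partition of the positions into $N$ ordered rounds, drawn independently of the source and the generated tokens. In each round, the sampler draws the scheduled tokens independently from their exact marginals given the earlier rounds. Feng et al. [3] prove a linear lower bound for the usual random schedule. No other oblivious schedule gives polylogarithmically many steps either.

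> **Proposition 3.5.** For every oblivious schedule with $N\le\sqrt L/4$ rounds, there is a two-state source on $\{0,1\}^L$ for which the output lies outside the support with probability at least $1-e^{-2}$.

The proof is in Appendix B.5.

## 4 Algorithmic Aspects

We may assume $\kappa\le\ell^6L$. Set
$$\tau=e^{-\ell},\qquad k=\lceil\ell\rceil,\qquad H=\frac1{\ell^{C_1+1}\kappa},\qquad N=\lceil5\ell/H\rceil .$$
Let $T_j=H(1+k^{-2})^{j-J}$ for $0\le j\le J$, where $J=O(\ell^3)$ is the least integer with $T_0\le\tau^8$.

> **Algorithm 1.** Input: a seed $x_0$ and a denoiser $\hat D$.
>
> 1. Draw $U\sim\mathsf U[0,1]$. Put $s_{\rm end}=\log(\ell_0/10)+U$ and $y\leftarrow x_0$.
> 2. For $s=s_{\rm end}-NH,\ \dots,\ s_{\rm end}-H$:
>    - Set $\hat y^0(r)\equiv y$.
>    - For $j=0,\dots,J-1$:
>      - At each of the $k$ Chebyshev nodes $r$ of $[0,T_j]$, draw a fresh $\xi\sim\mathsf N(0,I)$ and compute
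>        $$\tfrac12\big[\hat b_{s+r}(\hat y^j(r)+\tau^4\xi)+\hat b_{s+r}(\hat y^j(r)-\tau^4\xi)\big].$$
>      - Let $q$ be the polynomial of degree less than $k$ interpolating these values. Set $\hat y^{j+1}(r)=y+\int_0^rq$ on $[0,T_{j+1}]$.
>    - Set $y\leftarrow\hat y^J(H)+\tau^4\xi$ with a fresh $\xi$.
> 3. Return the tokenwise argmax of $y$.

**Growing intervals.** The covariance is controlled only near typical trajectories. Picard iteration on a whole window would start far from them. We therefore begin on a tiny interval and lengthen it by a factor $1+k^{-2}$ at a time, which keeps extrapolation stable.

**Symmetric perturbations.** The training loss controls $\hat D$ only on average. The shift $U$ and the perturbations $\pm\tau^4\xi$ make each query resemble a training input. Averaging over the two signs cancels the first-order effect of the perturbation, so the resulting error is much smaller than the perturbation itself.

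## 5 Conclusion

For sources with boundedly many states, the one-step Gaussian flow map has polylogarithmic depth and nearly linear size. For general sources, a high-probability bound on the operator norm of the posterior covariance bounds the number of sampling steps, up to logarithms.

These results have limitations. The exponents grow with $S$, and the constants are not practical. Reproducing a particular seed uses quasi-polynomial accuracy, whereas sampling uses only polynomial accuracy. Theorem 3.4(iii) concerns representation by a general ReLU network, and does not show that distillation finds that network. Proposition 3.5 does not cover adaptive schedules or distilled discrete models.

## Appendix A. Related work

**High-accuracy diffusion sampling.** Chen et al. [6] obtain nearly dimension-free complexity under a *Frobenius*-norm Lipschitz condition. That norm is already of order $\sqrt L$ for independent uniform bits. Their operator-norm bound is polynomial in the dimension, but it tolerates much larger score error than ours.

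Gatmiry et al. [7] approximate trajectories by low-degree polynomials, with complexity governed by the squared radius of the data, which is $L$ here. Polynomial extrapolation along the flow also appears in [8], together with a Frobenius bound on the covariance. For well-conditioned log-concave targets, [9] obtains subpolynomial query complexity. Anari et al. [10] sample in polylogarithmically many parallel rounds, with polynomially many calls, under a stability condition on all exponential tilts.

**Discrete and continuous language models.** Chen and Wang [5] separate Gaussian from masked diffusion on random codebooks, with $\widetilde\Theta(\sqrt L)$ against $\widetilde\Omega(L)$ queries. Their lower bound covers all algorithms using an approximate oracle. Our gap is exponential, but concerns oblivious schedules. Inference and sampling for a known automaton have logarithmic depth [11, 12]. Those samplers do not compute the flow map, which is the target of distillation in [1].

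**Tools.** We borrow the following ideas.

- Polynomial collocation follows [7, 13], and restarting an ODE with noise to control total variation follows [14].
- Deriving a Poincaré inequality from covariance bounds along a Gaussian observation process is in the spirit of [15].
- Our contraction estimate adapts the input–output argument of [16].
- The rank induction was suggested by width reduction for branching programs [19, 20]. Its determinant potential was suggested by the use of exterior powers for quantum trajectories [21].

## Appendix B. Theoretical details

Subscripts on $\Psi$ and on $\Phi=-\log\rho_s$ denote spatial derivatives, and repeated indices are summed. Define
$$\mathcal D=\partial_s+\Psi_j\partial_j,\qquad\partial_j^*=y_j-\Psi_j-\partial_j .$$
Then $\mathcal D$ is differentiation along the flow, so $\frac d{ds}\mathbb E_{\rho_s}f=\mathbb E_{\rho_s}\mathcal Df$. The operators $\partial_j^*$ commute with each other and are the adjoints of $\partial_j$ in $L^2(\rho_s)$. All functions that we integrate by parts are smooth with polynomially bounded derivatives.

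Let $u=\mathbb E[f(x)\mid Y_s=y]$. Both $e^\Psi$ and $ue^\Psi$ solve $\partial_sg=y_j\partial_jg-\partial_j\partial_jg$. Hence
$$\partial_s\Psi=y_j\Psi_j-\Psi_{jj}-\Psi_j\Psi_j,\qquad\mathcal Du=\partial_j^*\partial_ju,\qquad[\mathcal D,\partial_i]=-\Psi_{ij}\partial_j .\tag{3}$$

### B.1 Proof of Proposition 3.2

For a tensor $T$, let $\|T\|_\flat$ be the largest operator norm obtained by dividing its indices into two nonempty groups.

**Lemma B.1.** Under the hypotheses of Proposition 3.2, outside an event of probability $e^{-\ell^3/2}$,
$$\|\nabla^n\Psi_s(Y_s)\|_\flat\le(3n)^{3n}\kappa^{n/2}\qquad\text{for all }2\le n\le5\ell .$$

*Proof.* Realize the observations as $\theta_\gamma=\gamma x+B_\gamma$, where $B$ is a Brownian motion and $\theta_{a^2}=aY_s$. Condition on $\theta_{a^2}$. After rescaling, the further observations during $[a^2,a^2(1+1/\kappa)]$ are
$$W_r=r\zeta+B'_r,\qquad0\le r\le1,\qquad\zeta=ax/\sqrt\kappa .$$
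Let $m_r$ and $\Sigma_r$ be the posterior mean and covariance of $\zeta$. Unconditionally, $\mathbb P(\|\Sigma_r\|>1)\le e^{-\ell^3}$. So outside an event of probability $e^{-\ell^3/2}$, the conditional probabilities satisfy
$$\int_0^1\mathbb P(\|\Sigma_r\|>1)\,dr\le e^{-\ell^3/2}.\tag{4}$$
We work conditionally from now on and assume (4).

*A Poincaré inequality for Appell polynomials.* Let $\Gamma$ be the cumulant generating function of $W=W_1$. Define symmetric tensors $\mathsf P_n$ by
$$e^{\langle\alpha,W\rangle-\Gamma(\alpha)}=\sum_n\langle\mathsf P_n(W),\alpha^{\otimes n}\rangle/n!.$$
Then $\mathbb E\mathsf P_n=0$ for $n\ge1$. Put $c_n=\sup_{|A|=1}\mathbb E\langle A,\mathsf P_n\rangle^2$, so $c_0=1$. For a symmetric unit tensor $A$ and $f=\langle A,\mathsf P_n\rangle$, differentiating the generating function gives $\mathbb E|\nabla f|^2\le n^2c_{n-1}$.

Let $g_r$ be the spatial gradient of $\mathbb E[f(W)\mid W_r]$. Explicitly,
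$$g_r=\mathbb E[(\zeta-m_r)f(W)+\nabla f(W)\mid W_r].$$
Bounding the coefficients of $f$ entrywise gives $\mathbb E|g_r|^4\le(nd\ell)^{Cn}\le e^{C\ell^2}$.

The process $W_r$ is a diffusion with drift $m_r$, whose Jacobian is $\Sigma_r$. The backward equation and Itô's formula therefore give $\operatorname{Var}f=\int_0^1\mathbb E|g_r|^2dr$, and $dg_r=-\Sigma_rg_r\,dr$ plus a martingale increment. Since $\|\Sigma_r\|\le\ell^2d$,
$$\tfrac d{dr}\mathbb E|g_r|^2\ge-2\mathbb E|g_r|^2-e^{C\ell^2}\,\mathbb P(\|\Sigma_r\|>1)^{1/2}.$$
Integrate backward from $g_1=\nabla f$ and use (4). We obtain $\operatorname{Var}f\le8\,\mathbb E|\nabla f|^2+1$. Thus $c_n\le8n^2c_{n-1}+1$, and $c_n\le(3n)^{2n}$.

*From polynomials to cumulants.* By Cauchy–Schwarz, the operator $\mathbb E[\mathsf P_i\otimes\mathsf P_j]$ has norm at most $\sqrt{c_ic_j}$. These operators are the derivatives at zero of
$$Q(\alpha,\beta)=\exp\big(\Gamma(\alpha+\beta)-\Gamma(\alpha)-\Gamma(\beta)\big).$$
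For $i,j\ge1$ with $i+j=n$, we have $\nabla_\alpha^i\nabla_\beta^j\log Q(0)=\nabla^n\Gamma(0)$.

The chain rule writes this as a sum over at most $n^n$ partitions of the indices, with coefficients at most $n^n$. A partition contributes zero if some part has only $\alpha$-indices or only $\beta$-indices. Every other term is a tensor product of the operators above, and has norm at most $(3n)^n$. Hence $\|\nabla^n\Gamma(0)\|_\flat\le(3n)^{3n}$.

The cumulants of $W$ and $\zeta$ agree for $n\ge3$, and $\mathrm{Cov}(\zeta)\preceq\mathrm{Cov}(W)$. Finally, $\nabla^n\Psi_s$ is $\kappa^{n/2}$ times the $n$-th cumulant of $\zeta$. ∎

**Commutation rules.** For lists of indices $\alpha\ne\emptyset$ and $J$, we have
$$\mathcal D\Psi_\alpha=|\alpha|\Psi_\alpha+\partial_j^*\Psi_{\alpha j}-\sum_{\emptyset\ne\beta\subsetneq\alpha}\Psi_{\beta j}\Psi_{(\alpha\setminus\beta)j},\tag{5}$$
$$f\,\partial_J^*g=\sum_{I\subseteq J}\partial^*_{J\setminus I}(g\,\partial_If),\tag{6}$$
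$$\mathcal D\partial_J^*g=\partial_J^*\mathcal Dg-\sum_{\emptyset\ne I\subseteq J}\partial^*_{J\setminus I}\partial_j^*(\Psi_{jI}\,g),\tag{7}$$
$$\partial_j\partial_J^*g=\partial_J^*\partial_jg+\sum_{\emptyset\ne I\subseteq J}\partial^*_{J\setminus I}(\Phi_{jI}\,g).\tag{8}$$
Rule (5) follows by differentiating (3), and (6) is the adjoint of the Leibniz rule. By (3) and (5), $[\mathcal D,\partial_i^*]g=-\partial_j^*(\Psi_{ij}g)$. Directly, $[\partial_j,\partial_i^*]=\Phi_{ij}$. Applying these commutators one index at a time, followed by (6), gives (7) and (8).

**Diagrams.** A *diagram* is a connected multigraph without loops, together with dangling half-edges called *legs*. One leg is the *root*. Each vertex has degree $n\ge2$, counting legs, and carries the tensor $\nabla^n\Psi$.

Contracting along the edges gives a tensor $T_{iJ}$, where $i$ indexes the root and $J$ the other legs. The *value* of the diagram is the vector $\partial_J^*T_{iJ}$. Its *size* is the number of edges plus the number of non-root legs. It is *admissible* if, after deleting any one vertex, every remaining component has a leg.

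By (5), $\mathcal D\Psi_i=\Psi_i+\partial_j^*\Psi_{ij}$, and the last term is an admissible diagram of size one. By (5)–(7), applying $\mathcal D$ to a diagram gives a signed sum of the following moves:

1. multiply by the total degree;
2. add a leg at a vertex;
3. add an edge between distinct vertices;
4. split a vertex into two adjacent vertices, each keeping at least one old half-edge;
5. attach a nonempty set of non-root legs to a new vertex, which has one new leg.

Each move increases the size by at most one.

Each move also preserves admissibility. This is immediate for moves 1–3. In move 4, if one of the two new vertices is deleted, the other has a leg or is adjacent to an old component that has one. Other deletions are unaffected. In move 5, deleting the new vertex leaves a connected graph containing the root. After any other deletion, a component that lost a leg is joined to the new vertex, which has a leg.

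To count terms, label each edge or leg by the step that created it. There are at most $(Ck)^{Ck}$ labeled diagrams after at most $k$ steps. Each has $O(1)$ possible predecessors, found by undoing a move at the newest label, and each predecessor contributes a coefficient $O(k)$.

Thus $\mathcal D^k\nabla\Psi-\nabla\Psi$ is a combination of admissible diagrams of size at most $k$. Its coefficients have absolute sum at most $(Ck)^{Ck}$.

**Pairing two diagrams.** For admissible diagrams $G,G'$, the expected inner product of their values is
$$\mathbb E\big[T_{iJ}\,\partial_J\partial^*_{J'}T'_{iJ'}\big].$$
Move all the derivatives $\partial_J$ inward using (8). Then move the remaining adjoints onto $T$ by integration by parts. This gives at most $(Ck)^{Ck}$ expectations of contractions of loopless graphs without legs. Each graph has at most $2k+1$ edges and the following structure:

- the two roots form an edge between $G$ and $G'$;
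- every new vertex carries a derivative of $\Phi$ and is adjacent to both $G$ and $G'$;
- every leg of $G$ ends in $G'$ or at a new vertex, and symmetrically for $G'$.

Such a graph has no cut vertex. Deleting a new vertex leaves it connected through the root edge. If a vertex of $G$ is deleted, then $G'$ and the new vertices stay connected, and admissibility joins every remaining component of $G$ to them. The case of $G'$ is symmetric.

We now use the $st$-numbering theorem [17]. It says that, for any edge of a 2-connected graph, the vertices can be ordered with the endpoints of that edge first and last, so that every other vertex has both an earlier and a later neighbor. The two-vertex case is trivial.

Apply this to the root edge. Cut that edge, treating it as an input to the first vertex and an output of the last. Orient all other edges forward. Every vertex is now a linear map from a nonempty set of incoming indices to a nonempty set of outgoing indices. Composing these maps, tensored with identities, gives a $d\times d$ matrix whose trace is the contraction. The contraction is therefore at most
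$$d\prod_{v}\|T_v\|_\flat$$
in absolute value, where $T_v$ is the tensor at $v$.

We have $\nabla^2\Phi=I-\nabla^2\Psi$, and $\nabla^n\Phi=-\nabla^n\Psi$ for $n\ge3$. Each degree is at most $2k+1\le5\ell$, and the degrees sum to at most $4k+2$. On the event of Lemma B.1, the contraction is thus at most $d(Ck)^{Ck}\kappa^{2k+1}$. Everywhere, entrywise estimates bound it by $(d\ell)^{Ck}\le e^{C\ell^2}$, so the exceptional event contributes at most one.

Summing the terms and using $|\nabla\Psi|\le\ell\sqrt d$ proves the proposition. ∎

### B.2 Proof of Theorem 3.1

Take $C_0$ large enough that every fixed polynomial in $d,\ell,1/\epsilon$ used below is at most $\tau^{-1/10}$. This applies to $\kappa$, $N$, $\sup|b|$ and $\sup\|\nabla^2b\|\le(2a\sqrt d)^3$. Since $ds=(1+a)^2dt/a$, inequality (1) gives
$$\int_{-\infty}^{\log(\ell_0/3)}\mathbb E_{\rho_s}|\hat b_s-b_s|^2\,ds\le\tau^{16}.\tag{9}$$
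This is the only property of $\hat D$ that we use.

**One window.** Suppose first that, given $U$, the input $y$ to the window $[s,s+H]$ has law exactly $\rho_s$. Let $y(r)$ be the exact trajectory from $y$, and put $v=\dot y$. By Proposition 3.2,
$$\mathbb E\Big[H^k\sup_{[0,H]}|v^{(k)}|\Big]\le H^k\,\mathbb E\Big[|v^{(k)}(0)|+\int_0^H|v^{(k+1)}|\Big]\le2\sqrt d\,\ell^{C_1}\kappa\,\ell^{-k}\le\tau^9.$$
So, outside an event of probability $2\tau^2$, both of the following hold:

- every interpolant of $v$ at $k$ nodes in $[0,H]$ has error at most $\tau^7$ on $[0,H]$;
- at every query time, $b_{s+r}$ is $(\kappa+1)$-Lipschitz within distance $\tau$ of $y(r)$.

Consider a query with $|\hat y^j(r)-y(r)|\le\tau^6$. Given the past, replacing $\hat y^j(r)$ by $y(r)$ changes the law of either perturbed query point by at most $\tau^2$ in total variation. The law of $y(r)\pm\tau^4\xi$ is within $\tau^8\sqrt d$ of $\rho_{s+r}$, by comparing $\mathsf N(0,(1+\tau^8)I)$ with $\mathsf N(0,I)$. The query time has density at most one because of $U$.

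By (9) and Markov's inequality, the probability that the query is this close and that $|\hat b-b|>\tau^7$ at either point is at most $C\tau^2$. We also discard the event $|\xi|>\sqrt d+\ell$. Taylor's theorem then shows that the symmetric average is within $2\tau^7$ of $b_{s+r}(\hat y^j(r))$.

Each Lagrange basis polynomial at the Chebyshev nodes is bounded by $2$ on $[0,T_j]$. By Chebyshev's extremal inequality, it is bounded on $[0,T_{j+1}]$ by $2\cosh\big(k\operatorname{arccosh}(1+2k^{-2})\big)\le15$. Hence $E_j=\sup_{[0,T_j]}|\hat y^j-y(\cdot)|$ satisfies $E_0\le\tau^7$ and, until a query fails,
$$E_{j+1}\le15kH\big((\kappa+1)E_j+2\tau^7\big)+\tau^7\le E_j/2+2\tau^7.$$
Thus every $E_j$ is at most $4\tau^7\le\tau^6$, outside an event of probability $C\ell^4\tau^2$.

**All windows.** The same Gaussian comparison applies to the noise added at the end of a window. With an exact input law, the output is therefore within $C\ell^4\tau^2$ of $\rho_{s+H}$ in total variation, on average over $U$.

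The first window starts at $a\le\tau^4$. There $x_0$ is within $\tau^3$ of the exact state, both in distance and in total variation. Total variation errors add under composition of kernels, so every window input, and the final state, is within $CN\ell^4\tau^2$ of its ideal law. A union bound shows that all windows succeed, except with probability $CN^2\ell^4\tau^2\le\tau$.

The number of calls is $2kJN\le\kappa\ell^C$. At the end $a\ge\ell_0/10$, so the argmax of $ax+z$ equals $x$ except with probability $2de^{-a^2/8}\le\epsilon/4$. This proves (i).

**Following the seed.** Let $y_s$ be the exact trajectory from $x_0$. For $a\le L^{-1/2}$ we use $\|\nabla b_s\|\le a^2L$. For larger $a\le\ell_0$, the excess of $\|\nabla b_s(y_s)\|$ over $\kappa_p(\ell_0)$ has expectation at most $\ell_0^2Le^{-\ell_0}$. Markov's inequality gives, with probability at least $1-\epsilon/4$,
$$\int_{-\infty}^{\log\ell_0}\|\nabla b_s(y_s)\|\,ds\le\ell_0\,\kappa_p(\ell_0)\le\ell .$$
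Replacing the integrand by its supremum over a ball of radius $\tau$ about $y_s$ adds at most one.

When all windows succeed, the algorithm follows exact flow segments separated by at most $N+1$ jumps of size at most $\tau^3$. By Grönwall's inequality, it stays within $e^{\ell+1}(N+1)\tau^3<\tau$ of $y_s$.

Finally,
$$\frac d{ds}\big(y_s/a\big)=-\frac1a\,\mathbb E[z\mid Y_s=y_s].$$
For $q=\log(4d/\epsilon)$, the $L^q$ norm of $\|z\|_\infty$ is at most $C\sqrt q$. So the total movement of $y_s/a$ in the sup norm after $a=\ell_0/10$ has $L^q$ norm at most $C\sqrt q/\ell_0\le1/(8e)$.

In particular, $y_s/a$ converges almost surely. Its limit is $X_{0,1}(x_0)$ and has law $p$. With probability at least $1-\epsilon/4$, the remaining movement is at most $1/8$. The algorithm's final $y/a$ is then within $1/4$ of $X_{0,1}(x_0)$ in every coordinate, which proves (ii). ∎

### B.3 Proof of Proposition 3.3

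Until the last paragraph of this subsection, let $\ell\ge C\log(2SL)$ and fix $s$ with $e^s\le\ell$. All times considered lie in $[s,s+1]$, so fixed polynomials in $S,L,a$ are at most $e^\ell$. The parameter $\lambda$ always satisfies $\lambda\ge(2S)^C\ell$ for a sufficiently large $C$.

#### B.3.1 Concentration

A law $\nu$ on one-hot strings of length at most $L$ is *$(\kappa,\eta)$-concentrated* at a given time if there is an estimator $m(Y)$ such that
$$\mathbb P\big(a|\langle v(Y),x-m(Y)\rangle|>\sqrt\kappa\big)\le\eta\quad\text{for every measurable }v\text{ with }|v|\le1 .$$
The optimal $m$ and the worst $v$ can be chosen separately for each value of $Y$. They can be chosen measurably, since only finitely many subsets of strings occur.

For $\kappa\ge2$, we call $\nu$ *$(\kappa,\lambda)$-tame* if it is $(\kappa,e^{-\lambda})$-concentrated throughout $[s,s+2/\kappa]$.

**Lemma B.2.** At any fixed time, the following hold.

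(a) If $\nu$ is $(\kappa,\eta)$-concentrated and $\mu\le M\nu$, then $\mu$ is $(\kappa,M\eta)$-concentrated.

(b) If $\nu$ is $(\kappa,\eta)$-concentrated and $\kappa\ge1$, then $\mathbb P(a^2\|\mathrm{Cov}(x\mid Y)\|>3\kappa)\le4a^2L\eta$.

(c) A product of $(\kappa,e^{-\lambda})$-concentrated laws, with $\kappa\ge1$ and total length at most $L$, is $(C\kappa\lambda,e^{-\lambda/2})$-concentrated.

(d) Let $\nu$ be $(\kappa,e^{-\lambda})$-concentrated. Suppose that, at a time later by $h\le1$, the observation under $\mu$ has density $f$ relative to the observation under $\nu$, with $\mathbb E_\nu f^2\le e^{\lambda/4}$. Then $\mu$ is $(C(\kappa+\lambda/h),e^{-\lambda/4})$-concentrated at the original time.

*Proof.* For (a), use the same estimator.

For (b), let $\omega(Y)$ be the largest conditional failure probability over $v$, so $\mathbb E\omega\le\eta$. Comparing two independent posterior samples gives $a^2\|\mathrm{Cov}\|\le2\kappa+4a^2L\omega$. Apply Markov's inequality.

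For (c), let $\omega$ be the sum of these conditional probabilities over the factors. We have $\mathbb E\omega\le Le^{-\lambda}$, and $\omega\le e^{-\ell}$ except with probability $Le^{\ell-\lambda}$. Given such a $Y$ and a vector $v=(v_i)$, condition on the independent events $a|\langle v_i,x_i-m_i\rangle|\le|v_i|\sqrt\kappa$. This discards probability at most $\omega$ and moves the mean of $a\langle v,x\rangle$ by at most $2a\sqrt L\omega\le1$. Hoeffding's inequality proves the claim, with the posterior mean as estimator.

For (d), use $\theta_\gamma=\gamma x+B_\gamma$ at $\gamma=a^2$ and $\gamma'=e^{2h}\gamma$, and put $W=(\theta_{\gamma'}-\theta_\gamma)/(\gamma'-\gamma)$. Given $(x,Y)$, the variable $a\langle v,W-x\rangle$ is centered Gaussian with variance at most $1/(2h)$. Hence the event
$$a|\langle v,W-m\rangle|>\sqrt\kappa+\sqrt{\lambda/h}$$
has $\nu$-probability at most $3e^{-\lambda}$. It depends only on $(\theta_\gamma,\theta_{\gamma'})$, whose likelihood ratio is $f$ by sufficiency of $\theta_{\gamma'}$. By Cauchy–Schwarz, its $\mu$-probability is at most $\sqrt3e^{-3\lambda/8}$. Use the Gaussian tail bound again to return from $W$ to $x$. ∎

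**Lemma B.3.** Let $\nu$ be $(\kappa,\lambda)$-tame and let $f(x)$ be vector-valued with $|f|\le1$. Put $\beta(s')=\mathbb E\big|\mathbb E[f\mid Y_{s'}]\big|^2$. Then, for $h=c/(\kappa\ell)$,
$$\beta(s+h)\le2\beta(s)+e^{-\ell}.$$

*Proof.* Let $u=\mathbb E[f\mid Y]$. By (3), summing over components,
$$\beta'=2\mathbb E\langle u,\mathcal Du\rangle=2\mathbb E|\nabla u|^2,\qquad\beta''=4\mathbb E|\mathcal Du|^2-4\mathbb E\langle\nabla u,\nabla^2\Psi\,\nabla u\rangle .$$
Both $|\nabla u|^2$ and $\|\nabla^2\Psi\|$ are at most $a^2L$. Cauchy–Schwarz and Lemma B.2(b) give, on $[s,s+2/\kappa]$,
$$\beta''\ge\frac{\beta'^2}{\beta+e^{-\ell}}-6\kappa\beta'-e^{-\ell}.$$
So $g=\beta'/(\beta+e^{-\ell})\ge0$ satisfies $(g+1)'\ge-6\kappa(g+1)$. Also $\int g\le\ell+1$ over any interval, since $0\le\beta\le1$. For $s'\in[s,s+1/\kappa]$, it follows that
$$g(s')+1\le e^6\kappa\int_{s'}^{s'+1/\kappa}(g+1)\le C\kappa\ell .$$
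Integrate over $[s,s+h]$. ∎

#### B.3.2 Reducing the rank

A *chain* is a law proportional to $\pi P_1(x_1)\cdots P_n(x_n)\mathbf 1$, with nonnegative $\pi$ and nonnegative $S\times S$ matrices. Its *letters* $x_i$ are strings of fixed lengths, of total length at most $L$.

The chain has *rank at most $r$* if, for each $i$, all rows of all the $P_i(x)$ lie in one $r$-dimensional subspace $F_i\subseteq\mathbb R^S$. Its letters are *$(\kappa,\lambda)$-tame* if, for each $i$, every probability law that is a nonnegative combination of the entries $x\mapsto P_i(x)_{\sigma\sigma'}$ is $(\kappa,\lambda)$-tame.

We may assume that $\pi$ is a probability vector and each $\sum_xP_i(x)$ is stochastic. To arrange this, rescale each state by its total future weight, and replace rows of zero future weight by copies of another row. This preserves the law, the rank bound and tameness.

**Lemma B.4.** Consider a chain of rank at most $r\ge2$ with $(\kappa,\lambda)$-tame letters. Its positions can be divided into two sets such that the following holds for each set $J$. At time $s$, the joint law of $(x_J,Y_{J^c})$ is within $e^{-\ell}$ in total variation of a law under which, given $Y_{J^c}$, the string $x_J$ is a chain of rank at most $r-1$ with $(C\kappa\lambda^2,\lambda/32)$-tame letters.

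*Proof.*

**Step 1: the loss of a letter.** Put $F_i$ in Lewis position [18]. That is, choose an $r\times S$ matrix $Q_i$ whose rows span $F_i$ and whose nonzero columns satisfy
$$\sum_\sigma q_\sigma q_\sigma^\top/|q_\sigma|=I_r .$$
Such a basis is obtained by minimizing $\sum_\sigma|q_\sigma|$ over changes of basis of determinant one and rescaling.

For a matrix $G$ with $r$ columns, put $\mathsf N_i(G)=\sum_\sigma|Gq_\sigma|$. Then $\mathsf N_i(I)=r$ and $\|G\|_*\le\mathsf N_i(G)$. In particular, $|g|\le\|gQ_i\|_1\le r|g|$ for row vectors $g$.

For $i\ge2$, define $A_i(x)$ by $Q_{i-1}P_i(x)=A_i(x)Q_i$. Stochasticity and the triangle inequality give
$$\sum_x\mathsf N_i(GA_i(x))\le\mathsf N_{i-1}(G).\tag{10}$$
At time $s'$, define
$$\mathcal A_i(y)=\sum_x\phi(y-e^{s'}x)A_i(x),\qquad\varepsilon_i(s')=1-\int|\det\mathcal A_i(y)|^{1/r}dy .$$
We call $\varepsilon_i$ the *loss*. Put $m_i=\sum_x\|A_i(x)\|_*/r$. Since $|\det G|^{1/r}\le\|G\|_*/r$, we have $0\le1-\varepsilon_i(s')\le m_i\le1$.

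If $m_i\ge1/2$, define the reference law $\nu_i(x)=\|A_i(x)\|_*/(rm_i)$. We have $\|A_i(x)\|_*\le\sum_\sigma|q_\sigma|(P_i(x)\mathbf 1)_\sigma$, with $q_\sigma$ the columns of $Q_{i-1}$. So $\nu_i$ is at most twice a tame law, and is $(\kappa,\lambda/2)$-tame.

**Step 2: losses change slowly.** For $h=c/(\kappa\ell)$, we claim that
$$\varepsilon_i(s+h)\le(2S)^C\big(\varepsilon_i(s)+e^{-\ell}\big).\tag{11}$$
We may assume $\varepsilon_i(s)\le1/2$. Under $\nu_i$, put
$$\tilde A=\frac{rA_i(x)}{\|A_i(x)\|_*},\qquad R=(\tilde A^\top\tilde A)^{1/2},\qquad u=\mathbb E[\tilde A\mid Y].$$
Then $1-\varepsilon_i=m_i\,\mathbb E|\det u|^{1/r}$. Define
$$\alpha=1-\mathbb E\|u\|_*/r,\qquad\beta=\mathbb E\big|\mathbb E[R-I\mid Y]\big|^2 .$$
Write $\asymp$ for equality up to factors $(2S)^C$. We show that
$$\varepsilon_i\asymp(1-m_i)+\alpha+\beta .\tag{12}$$

Let $t_j$ be the singular values of $u$, with mean $\bar t\le1$ and geometric mean $\mathsf g$. Then
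$$1-\mathsf g\asymp(1-\bar t)+\sum_j(t_j-1)^2 .$$
The lower bound follows from $\bar t-\mathsf g\ge(\sqrt{t_{\max}}-\sqrt{t_{\min}})^2/r$ and $t_{\max}\le r$. The upper bound is trivial if some $|t_j-1|>1/2$. Otherwise it follows from $1-\mathsf g\le-\frac1r\sum_j\log t_j$.

Write $u=O\bar R$ in polar form, so that $\sum_j(t_j-1)^2=|\bar R-I|^2$. We have $O^\top\tilde A=O'R$ for an orthogonal $O'$. Since $\|R\|\le\operatorname{tr}R=r$,
$$|O'R-R|^2=\operatorname{tr}\big(R^2(2I-O'-O'^\top)\big)\le2r\big(r-\operatorname{tr}O^\top\tilde A\big).$$
Taking conditional expectations and using Jensen's inequality gives $\mathbb E|\bar R-\mathbb E[R\mid Y]|^2\le2r^2\alpha$. This proves (12).

Now $m_i$ does not depend on time, and $\alpha$ is nonincreasing by Jensen's inequality. Lemma B.3, applied to $(R-I)/(2r)$, controls $\beta$. This proves (11).

**Step 3: blocks are tame.** Divide the letters greedily into consecutive blocks. In each block, the sum of $\varepsilon_i(s)$ over all letters except the first lies in $[10\ell,10\ell+1]$. Only the final block may have a smaller sum. For a block $B$, put
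$$P_B=\prod_{i\in B}P_i,\qquad\mu_B=S^{-1}\mathbf 1^\top P_B\mathbf 1 .$$

Let $\varepsilon_*=1/(8S^4)$. By (11), we can cut $B$ into at most $(2S)^C\ell$ pieces, each either a single letter or a *run* of total loss at most $\varepsilon_*$ at time $s+h$. The first letter is a single piece.

Give letters in runs their reference laws $\nu_i$, and give single letters the laws $S^{-1}\mathbf 1^\top P_i\mathbf 1$. Let $\nu$ be the product of these laws. Let $f$ be the likelihood ratio of the observations under $\mu_B$ and $\nu$ at time $s+h$. We bound $\mathbb E_\nu f^2$.

Within a run, let $u_i$ be $\mathcal A_i(Y_i)$ divided by the density of $Y_i$ under $\nu_i$. These matrices are independent, and
$$\|u_i\|\le r,\qquad|\det u_i|\le1,\qquad\mathbb E|\det u_i|^{1/r}=1-\varepsilon_i(s+h).$$
Let $\Pi_j$ be their running product, stopped when its norm first reaches $2r$ or the run ends. By (10), $\mathsf N_j(\Pi_j)$ is a supermartingale starting at $r$. At the stopping time,
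$$\mathbb E\big[\mathsf N(\Pi)/r-|\det\Pi|^{1/r}\big]\le\varepsilon_* .$$
The integrand is nonnegative, and is at least one if the norm has reached $2r$. So that event has probability at most $\varepsilon_*$. The norm at the stopping time is at most $2r^2$.

Restart the argument after each such stop. The product over the whole run then satisfies
$$\mathbb E\|\Pi\|^2\le\sum_{j\ge0}\varepsilon_*^{\,j}(2r^2)^{2j+2}\le8S^4 .$$

In the matrix product defining $f$, a single letter multiplies the $\ell_1$ norm of a row vector by at most $S$. The vector entering a run lies in the preceding $F_i$, so the run multiplies its norm by at most $r\|\Pi\|$. Independence gives
$$\mathbb E_\nu f^2\le(8S^6)^{(2S)^C\ell}\le e^{\lambda/16}.$$
Apply Lemma B.2(c) and (d) at each time in $[s,s+h/2]$. They show that $\mu_B$ is $(C\kappa\lambda^2,\lambda/16)$-tame.

**Step 4: observing a block lowers the rank.** At time $s$, put $M_B(y)=\sum_x\phi(y-ax)P_B(x)$, and define $M_i$ likewise for a letter. Let $\|M\|_1$ denote the sum of the absolute entries.

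For a nonfinal block $B=\{i,\dots,j\}$, write $M_i=GQ_i$. Then $\|G\|\le\|M_i\|_1$ and
$$M_B=G\,\mathcal A_{i+1}\cdots\mathcal A_j\,Q_j .$$
The smallest singular value of an $r\times r$ matrix is at most $|\det|^{1/r}$. So the $r$-th singular value $\varsigma(y)$ of $M_B(y)$ satisfies
$$\int\varsigma\,dy\le S^2\prod_{l=i+1}^j(1-\varepsilon_l(s))\le S^2e^{-10\ell}.$$

We need an approximation of lower rank that is still nonnegative. If $\varsigma=0$, use $M_B$ itself. Otherwise, take $Z$ of rank at most $r-1$ with entries within $\varsigma$ of those of $M_B$, and put $t=(\varsigma/\|M_B\|_1)^{1/2}\le1$. Form $Z+t(Z\mathbf 1)\mathbf 1^\top$, and set to zero every row whose sum in $M_B$ is below $2S\varsigma/t$.

The resulting matrix $M_B'$ has rank at most $r-1$. It is nonnegative, because $(Z\mathbf 1)_\sigma\ge\varsigma/t$ in each remaining row. Moreover, $\|M_B-M_B'\|_1\le5S^3(\varsigma\|M_B\|_1)^{1/2}$. Since $\int\|M_B\|_1dy=S$, Cauchy–Schwarz gives
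$$\int\|M_B-M_B'\|_1\,dy\le e^{-3\ell}.$$

**Step 5: alternate blocks.** Let $J$ be the union of the odd blocks, or of the even blocks. The joint law of $(x_J,Y_{J^c})$ is a matrix product alternating between factors $P_B$ and $M_B$. We modify it in two ways:

- replace $M_B$ by $M_B'$ for every observed block lying between two blocks of $J$;
- in each block of $J$, delete the entries of $P_B$ whose total mass over $x$ is below $e^{-3\ell}$.

The joint measure changes by at most $(1+Se^{-3\ell})^L-1$ in $L^1$. After normalization, the total variation change is at most $e^{-\ell}$.

Given $Y_{J^c}$, use the blocks of $J$ as new letters, multiplying each by the following $M_B'$. Absorb an initial observed block into $\pi$. The last new letter is followed by a column vector, so it can be given rank one. The new chain therefore has rank at most $r-1$.

Every surviving entry of $P_B$, once normalized, is at most $Se^{3\ell}\mu_B$. Lemma B.2(a) gives the claimed tameness. ∎

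#### B.3.3 Completing the induction

The original chain has rank at most $S$. Its letters are $(9\ell^2w,\lambda)$-tame for every $\lambda$, with the estimator zero. Start from $\lambda=32^S(2S)^C\ell$ and apply Lemma B.4 recursively, to depth $S-1$. A chain of rank one is a product measure, so Lemma B.2(c) applies at the bottom.

When passing back up one level, concatenate the estimators for the two sets of positions. This at most doubles $\sqrt\kappa$, and changes the failure probability $\eta$ to at most $2(\eta+e^{-\ell})$. Hence $\mu$ is
$$\big(w(2^S\ell)^{CS},\ 2^{S+2}e^{-\ell}\big)\text{-concentrated at time }s .$$

Finally, given the $\ell$ of Proposition 3.3, apply this conclusion with $C(\ell+K+S)$ in its place. Lemma B.2(a) and (b) give the stated bound on $\kappa_p(\ell)$. ∎

### B.4 Proof of Theorem 3.4

Let $\bar\kappa(\ell)=(2^S\ell)^{CS}$ be the bound of Proposition 3.3. Apply Theorem 3.1 with $\kappa=\bar\kappa(\ell^3)$. The choice $\ell=\ell_0$ proves (i), and the choice $\ell=\ell_0\bar\kappa(\ell_0)$ proves (ii).

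For (iii), use the second choice of $\ell$. We first build a network that approximates each posterior marginal to error $\tau^9$ whenever $\|y\|_\infty\le\ell$ and $a\le\ell_0/3$.

Normalize the source as in Appendix B.3.2. Raise every entry of $\pi$ and of the $P_i(v)$ that is below $e^{-Cd\ell^2}$ to that value. The likelihoods of any two texts differ by a factor of at most $e^{2L\ell^2}$, so this changes the posterior by less than $\tau^{10}$.

The marginals are determined by the prefix and suffix products of the matrices $\sum_vP_i(v)e^{ay_{i,v}}$. A parallel scan computes these with $O(L)$ matrix products in depth $O(\log(2L))$, as in [12]. Represent all entries by their logarithms. The computation then uses only affine maps, a final exponential, and the operation
$$\log(e^u+e^v)=\max(u,v)+\log(1+e^{-|u-v|}).$$
This operation is 1-Lipschitz in the sup norm, so errors are amplified only by a polynomial in $d$ and $S$.

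The functions $e^{-u}$ and $\log(1+e^{-u})$ are below $\tau^{11}$ for $u\ge11\ell$. They are bounded and analytic within distance one of $[0,11\ell]$. On that interval they therefore have polynomial approximations of degree $O(\ell^2)$ and error $\tau^{11}$.

ReLU networks multiply bounded numbers to error $e^{-P}$ with $O(P)$ weights [22]. Hence both functions have uniform approximations on $[0,\infty)$ with error $O(\tau^{11})$ and $\ell^C$ weights. The resulting denoiser has depth at most $\ell^C$ and at most $d(S\ell)^C$ weights.

Clip its outputs to $[0,1]$. Since $\mathbb P(\|Y_s\|_\infty>\ell)\le2de^{-c\ell^2}$, it satisfies (9), and Appendix B.2 applies. By averaging, we can fix $U$ and all the perturbations so that the final $y/a$ is within $1/4$ of $X_{0,1}(x_0)$ in every coordinate, for at least a $1-\epsilon$ fraction of seeds.

All other operations before the argmax in Algorithm 1 are affine and act coordinatewise. Replace the argmax by clipping $2y/a-1/2$ to $[0,1]$, which returns the one-hot text exactly on those seeds. Unrolling the $\kappa\ell^C$ calls gives the stated depth and size. ∎

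### B.5 Proof of Proposition 3.5

Take $\lfloor L/(2N)\rfloor\ge8N$ disjoint intervals of $2N$ positions. In each, choose a pair of positions uniformly and independently. Let $p$ be uniform on the binary strings in which every chosen pair agrees. At most one bit must be remembered at any position, so $p$ is a two-state source.

Fix a partition into $N$ rounds. Each interval contains at least $N$ pairs lying in a common round, out of $N(2N-1)$ pairs. So its chosen pair lies in a common round with probability at least $1/(2N)$, independently across intervals.

Until a constraint has been violated, the two tokens of such a pair are drawn as independent fair bits. They disagree with probability $1/2$. The probability of a valid output, averaged over the source and the schedule, is therefore at most
$$\big(1-1/(4N)\big)^{8N}\le e^{-2}.$$
Some fixed source attains this bound. ∎
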